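# The Bahadur–Kiefer theorem and an optimal strong approximation for circular β-ensembles

Claude

*Autonomous unpublished manuscript*

For the circular β-ensemble with any fixed β > 0, Kiefer's theorem on the Bahadur–Kiefer process is shown to hold in probability, with log n replaced by log log n and with a new constant. The proof couples the ordered points to a log-correlated Gaussian sequence, with a uniform error of order (log n)^{1/2} mean spacings, in probability. No Gaussian approximation has an error of smaller order. The coupling also gives the exact asymptotics of the oscillation modulus for all windows that are long compared with this error.

AMS 2020 subject classifications. 60B20, 60F17, 62G30.

Key words and phrases. Bahadur–Kiefer process, circular ensemble, oscillation modulus, random matrices, strong approximation.

Let $U_1,\dots,U_n$ be random points, each uniform on $[0,1)$, with order statistics $U_{k:n}$ and empirical distribution function $F_n$. Put $Q_n(t)=U_{\lceil nt\rceil:n}$ and $Q_n(0)=0$. The empirical, quantile and Bahadur–Kiefer processes are
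$$\alpha_n(t)=n^{1/2}(F_n(t)-t),\qquad \gamma_n(t)=n^{1/2}(Q_n(t)-t),\qquad R_n=\alpha_n+\gamma_n .$$
Write $\|\cdot\|$ for the supremum norm on $[0,1]$, and let $\omega_n(a)$ be the supremum of $|\alpha_n(t)-\alpha_n(s)|$ over $s,t\in[0,1]$ with $|t-s|\le a$.

For independent points the study of $R_n$ goes back to Bahadur (1966), and its central result is
$$\frac{n^{1/4}}{(\log n)^{1/2}}\,\frac{\|R_n\|}{\|\alpha_n\|^{1/2}}\to1. \tag{1}$$
Kiefer (1970) obtained (1) in probability. The almost sure version combines Shorack (1982) with Deheuvels and Mason (1990). Einmahl (1994) found a short proof of its lower bound by conditioning on a coarse grid. Two companions of (1) are Stute's (1982) theorem on $\omega_n$ and the strong approximations of Komlós, Major and Tusnády (1975) and Csörgő and Révész (1978). For extensions of Bahadur–Kiefer theory to time series, see Kulik (2007) and Csörgő and Kulik (2008).

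The aim here is to establish the counterparts of all three results for random eigenvalues. From now on $\beta>0$ is fixed, and $(U_1,\dots,U_n)$ has density proportional to
$$\prod_{j<k}|e^{2\pi \mathrm iU_j}-e^{2\pi \mathrm iU_k}|^\beta . \tag{2}$$
For $\beta=2$ this describes the eigenvalues of a Haar unitary matrix. The values $\beta=1,4$ give the circular orthogonal and symplectic ensembles. Put $\sigma=1/(\pi\beta^{1/2})$.

THEOREM 1. *In probability,*
$$\frac{n^{1/2}\|R_n\|}{(\log n\,\log\log n)^{1/2}}\to 2^{1/2}\sigma \tag{3}$$
*and*
$$\frac{n^{1/4}}{(\log\log n)^{1/2}}\,\frac{\|R_n\|}{\|\alpha_n\|^{1/2}}\to\Big(\frac2{\pi^2\beta}\Big)^{1/4}. \tag{4}$$

THEOREM 2. *If $a_n\le1$ and $na_n/(\log n)^{1/2}\to\infty$, then in probability*
$$\frac{n^{1/2}\omega_n(a_n)}{\{\log(n^2a_n)\,\log(na_n/(\log n)^{1/2})\}^{1/2}}\to2\sigma . \tag{5}$$

THEOREM 3. *For each $n$, the points can be constructed together with a sequence of independent standard normal variables $\eta_j,\eta_j'$ so that*
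$$W_k=\sigma\sum_{1\le j\le n/(\log n)^{1/2}}j^{-1/2}\Big(\eta_j\cos\frac{2\pi jk}n+\eta'_j\sin\frac{2\pi jk}n\Big) \tag{6}$$
*satisfies*
$$\max_{1\le k\le n}|nU_{k:n}-k-(W_k-W_0)|=O_P((\log n)^{1/2}). \tag{7}$$
*No Gaussian vectors, whatever their means and covariances, approximate $(nU_{k:n})_{k\le n}$ uniformly with error $o_P((\log n)^{1/2})$.*

The closest earlier results concern the two ends of the range in Theorem 2. The relation $n^{1/2}\|\alpha_n\|\sim2^{1/2}\sigma\log n$ is known from Arguin, Belius and Bourgade (2017) for $\beta=2$. Chhaibi, Madaule and Najnudel (2018) treat all $\beta$, with more precision than (7) provides; see also Lambert (2021). At the other end, Ben Arous and Bourgade (2013) found the asymptotics of the largest spacing for $\beta=2$. The second logarithm in (5) agrees with the tail formula of Fogler and Shklovskii (1995) for a single interval.

Gaussian approximations are available for traces of powers (Johansson and Lambert (2021)) and for characteristic polynomials (Chhaibi and Najnudel (2019), Lambert and Paquette (2023)). We know of no earlier result with the uniform precision of (7). That precision matters here, because (3) exceeds it only by a factor $(\log\log n)^{1/2}$. All our limits are in probability, and ensembles on the real line are not treated.

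We prove (7) by stochastic localization (Eldan (2013)), which Eldan, Mikulincer and Zhai (2020) used to construct Gaussian couplings for sums. The main step is a two-sided covariance estimate. Its upper half uses convexity of the logarithmic energy, as in Bourgade, Erdős and Yau (2014). Its lower half is a Cramér–Rao argument, in which a coarse grid of points moves while the relative positions between grid points stay fixed. The same two types of inequality are paired in Chewi and Pooladian (2023). The lower bound in (3) then follows by a version of Einmahl's conditioning.

The following standard results will be needed.

FACT 1 (Brascamp and Lieb (1976)). Let $Y$ have density proportional to $e^{-V}$ on a bounded convex set, where the Hessian of $V$ is at least a fixed positive definite matrix $M$. Then $\operatorname{Cov}Y\le M^{-1}$. Applied to exponential tilts, this gives $E\exp\langle f,Y-EY\rangle\le\exp(\langle f,M^{-1}f\rangle/2)$.

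FACT 2 (Fujisaki, Kallianpur and Kunita (1972)). Let $u$ be a bounded random vector with law $\nu_0$. Let $y_t$ be the sum of $tu$ and an independent standard Brownian motion. Given $(y_s)_{s\le t}$, the law of $u$ is
$$\nu_t(du)\propto\exp(\langle y_t,u\rangle-t|u|^2/2)\,\nu_0(du).$$
Let $m_t$ and $\Sigma_t$ be its mean and covariance. Then $I_t=y_t-\int_0^tm_s\,ds$ is a standard Brownian motion in the filtration of $y$, and $m_t=m_0+\int_0^t\Sigma_s\,dI_s$.

FACT 3 (Sudakov–Fernique and Gaussian Poincaré inequalities; see Boucheron, Lugosi and Massart (2013)). If centered Gaussian vectors satisfy $E(Z_i-Z_j)^2\ge E(Y_i-Y_j)^2$ for all $i,j$, then $E\max Z_i\ge E\max Y_i$. Also $\operatorname{Var}\max Z_i\le\max\operatorname{Var}Z_i$. In particular, if there are $M\to\infty$ variables and $E(Z_i-Z_j)^2\ge2v$ for $i\ne j$, then $E\max Z_i\ge(1-o(1))(2v\log M)^{1/2}$.

FACT 4 (union bound). If $M\to\infty$ variables satisfy $Ee^{sZ_i}\le e^{vs^2/2}$ for all real $s$, then $\max|Z_i|\le(1+o_P(1))(2v\log M)^{1/2}$.

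FACT 5 (summation by parts). Let $d(h)$ be the distance from $h$ to $n\mathbb Z$. Uniformly in $h$ and $1\le\mu\le n$,
$$\sum_{1\le j\le n/\mu}\frac1j\cos\frac{2\pi jh}n=\log\frac n{\mu+d(h)}+O(1). \tag{8}$$

Throughout, $n$ is large, $\Lambda=\log n$ and $\lambda=\Lambda^{1/2}$. Positive constants $c,C$ may change from line to line but never depend on $n$. Put $X_k=nU_{k:n}$, extended to $k\in\mathbb Z$ by $X_{k+n}=X_k+n$, and
$$q_k=X_k-k,\qquad N(x)=\max\{k:X_k\le x\},\qquad D(x)=N(x)-x .$$
Both $q$ and $D$ have period $n$. We have $D(X_k)=-q_k$ and $D(nt)=n^{1/2}\alpha_n(t)$.

We begin with a rough bound. The moment computation in its proof is the circular form of an argument of Bourgade, Mody and Pain (2022).

LEMMA 1. *There is $C_0=C_0(\beta)\ge1$ such that, for $L=\lceil C_0\lambda\rceil$, with probability at least $1-n^{-40}$,*
$$|q_{i+m}-q_i|\le\tfrac14(Lm)^{1/2}\qquad\text{for all }i\text{ and all }m\ge L. \tag{9}$$

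PROOF. Let $\theta_j=2\pi U_j$, $w_j=e^{\mathrm i\theta_j}$ and $\partial_j=\partial/\partial\theta_j$. For $|z|<1$ put
$$\rho=1-|z|,\quad h_j=\frac z{w_j-z},\quad S=\sum_jh_j,\quad Y=S(n+S),\quad M=n+2|S|.$$
The logarithmic derivative of (2) in $\theta_j$ is $\frac{\mathrm i\beta}2\sum_{k\ne j}(w_j+w_k)/(w_j-w_k)$. Furthermore
$$\partial_jh_j=-\mathrm ih_j(1+h_j),\qquad (h_j-h_k)\frac{w_j+w_k}{w_j-w_k}=-h_j(1+h_k)-h_k(1+h_j).$$
Integration by parts therefore gives, for smooth periodic $\Phi$,
$$\frac\beta2E[Y\Phi]=\Big(\frac\beta2-1\Big)E\Big[\Phi\sum_jh_j(1+h_j)\Big]-\mathrm iE\sum_jh_j\partial_j\Phi .$$
From $\sum_j|w_j-z|^{-2}=(n+2\operatorname{Re}S)/(1-|z|^2)$ we obtain
$$\operatorname{Re}S\ge-n/2,\qquad \sum_j|h_j(1+h_j)|\le M/\rho,\qquad \sum_j|h_j\partial_jY|\le M^2/\rho^2 .$$
Take $\Phi=\overline Y|Y|^{2p-2}$ with $p\in\mathbb N$. Hölder's inequality yields $\|Y\|_{2p}\le Cp^{1/2}\|M\|_{2p}/\rho$. On the other hand $|n+S|\ge M/4$. Since $M$ is an increasing function of $|S|$, it follows that $4\|Y\|_{2p}\ge\|S\|_{2p}\|M\|_{2p}$. Hence $\|S\|_{2p}\le Cp^{1/2}/\rho$.

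For $\zeta=x+\mathrm iy$ with $y>0$, take $z=e^{2\pi \mathrm i\zeta/n}$ and $s(\zeta)=2S/n$. With symmetric summation,
$$1+s(\zeta)=\frac1{\mathrm in}\sum_{k=1}^n\cot\frac{\pi(X_k-\zeta)}n=\frac1{\mathrm i\pi}\sum_{k\in\mathbb Z}\frac1{X_k-\zeta}, \tag{10}$$
and we have proved
$$\|s(x+\mathrm iy)\|_{2p}\le Cp^{1/2}/y,\qquad 0<y\le n. \tag{11}$$
Use $p=\lceil\Lambda\rceil$, Markov's inequality and a grid of mesh $n^{-2}$, noting that $|s'|\le Cn$ for $y\ge1$. With probability at least $1-n^{-40}$ we get $|s(x+\mathrm iy)|\le C\lambda/y$ for all $x$ and $1\le y\le n$. We work on this event.

By (10), the Poisson integral $D(x,y)$ of $D$ satisfies $\partial_xD-\mathrm i\partial_yD=s$. For $0\le h\le n$, integrate up to height $\max(h,\lambda)$, across, and down again. This gives
$$|D(x+h,\lambda)-D(x,\lambda)|\le C\lambda\log(2+h/\lambda),$$
and periodicity extends the bound to all $h\ge0$. Similarly $|D(x,\lambda)-D(x,2\lambda)|\le C\lambda$.

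The real part of (10) shows that each interval of length $\lambda$ contains at most $C\lambda$ points. Thus $|D(x+h)-D(x)|\le C(\lambda+|h|)$. Now $2D(\cdot,\lambda)-D(\cdot,2\lambda)$ is the convolution of $D$ with the probability density
$$\frac{6\lambda^3}{\pi(h^2+\lambda^2)(h^2+4\lambda^2)},$$
so it is within $C\lambda$ of $D$. Consequently $|D(x+h)-D(x)|\le C\lambda\log(2+h/\lambda)$.

Take $x=X_i$ and $h=X_{i+m}-X_i$. The left side is then $|h-m|$. We get first $h\le2m+C\lambda$ and then $|q_{i+m}-q_i|\le C\lambda\log(2+m/\lambda)$. This implies (9) if $C_0$ is large. □

It is convenient to relabel the points. Let $J$ be independent of them and uniform on $\{1,\dots,n\}$, and put
$$\bar q=\frac1n\sum_{k=1}^nq_k,\qquad u_i=q_{i+J}-\bar q,\qquad x_i=i+u_i .$$
For $n$-periodic sequences write $|v|^2=\sum_{i=1}^nv_i^2$. Let $\mathcal V$ be the subspace with zero sum, and $\Pi$ the orthogonal projection onto it. Write $\nabla_mv_i=v_{i+m}-v_i$, and $M[v]=\langle v,Mv\rangle$ for a symmetric operator $M$.

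By exchangeability and rotation invariance, $X_J$ modulo $n$ is uniform and independent of $u$. Moreover, $u$ has density proportional to $e^{-H}$ on $\Omega=\{u\in\mathcal V:\nabla_1x_i>0\text{ for all }i\}$, where
$$H(u)=-\beta\sum_{1\le i<j\le n}\log\sin\frac{\pi(x_j-x_i)}n .$$
This law is shift invariant, so $Eu=0$. On $\Omega$ we have $|u|^2\le n^3$. The partial fraction expansion of $1/\sin^2$ gives the Hessian
$$H''(u)[v]=\beta\sum_{m\ge1}\sum_{i=1}^n\Big(\frac{\nabla_mv_i}{\nabla_mx_i}\Big)^2. \tag{12}$$

We compare (12) with the constant forms
$$A[v]=\beta\sum_{m\ge L}m^{-2}|\nabla_mv|^2,\qquad B[v]=\beta L^{1/2}\sum_{m\ge L}m^{-5/2}|\nabla_mv|^2 .$$
Clearly $B\le A$. On $\mathcal V$ both are Fourier multipliers. Denote their symbols by $a(\theta)$ and $b(\theta)$, where $\theta\in(2\pi/n)\mathbb Z\cap(-\pi,\pi]$ and $\theta\ne0$. With $\vartheta=\min(1,L|\theta|)$,
$$a\asymp\vartheta/L,\qquad b\asymp\vartheta^{3/2}/L,\qquad a=\beta\pi|\theta|+O(L\theta^2). \tag{13}$$
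Indeed, the upper bounds follow from $4\sin^2(m\theta/2)\le\min(4,m^2\theta^2)$. The lower bounds follow from $\sum_{M\le m<2M}\sin^2(m\theta/2)\ge M/4$, with $M=\max(L,\lceil2\pi/|\theta|\rceil)$. The last relation follows from $\sum_{m\ge1}4m^{-2}\sin^2(m\theta/2)=\pi|\theta|-\theta^2/2$.

We also use the local average $\bar v_i=L^{-1}\sum_{j=0}^{L-1}v_{i+j}$. Its symbol $\kappa$ satisfies $|1-\kappa|\le2\vartheta$ and $|\kappa|\le\min(1,\pi/(L|\theta|))$. Finally, let
$$G=\{u\in\mathcal V:|\nabla_mu_i|\le\tfrac14(Lm)^{1/2}\text{ for all }i\text{ and all }m\ge L\}.$$
This set is convex, and $\{u\in G\}$ is the event (9).

LEMMA 2. *Let $0\le t\le1/L$ and $y\in\mathcal V$. Let $\nu$ have density proportional to $\exp(-H(u)-t|u|^2/2+\langle y,u\rangle)$ on $\Omega$, and covariance $\Sigma$. On $\mathcal V$ put $K_t=(A+t)^{-1}$ and $\Gamma_t=K_tBK_t$. If $\nu(G^c)\le n^{-20}$, then*
$$-C\Gamma_t\le\Sigma-K_t\le C\Gamma_t, \tag{14}$$
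*where $C$ depends only on $\beta$.*

PROOF. By (13), $c/n\le A+t\le C/L$ and $\Gamma_t\ge cn^{-3/2}$. Errors of order $n^{-2}$ in (14) can therefore be absorbed.

For $u\in G\cap\Omega$ and $m\ge L$ we have $(m/\nabla_mx_i)^2\ge1-\frac12(L/m)^{1/2}$. Hence $H''\ge A-B/2$ there. By Fact 1, the covariance of $\nu(\cdot\mid G)$ is at most
$$(A-B/2+t)^{-1}\le K_t+\Gamma_t .$$
Removing the conditioning adds at most $4n^3\nu(G^c)$ times the identity. This proves the upper bound.

For the lower bound, fix $f\in\mathcal V$ and put $v=K_tf$, so that $B[v]=\Gamma_t[f]$. Choose integers $0=k_0<\dots<k_r=n$ with consecutive differences in $[L,2L]$, and continue them periodically. Put
$$\ell_j=x_{k_{j+1}}-x_{k_j},\qquad \delta_j=\bar v_{k_{j+1}}-\bar v_{k_j},$$
and, for $k_j\le i<k_{j+1}$,
$$z_i=(x_i-x_{k_j})/\ell_j,\qquad \xi_i=\bar v_{k_j}+\delta_jz_i .$$
Both $|\delta_j|$ and $|\xi_i-\bar v_i|$ are at most $e_j=\sum_{k_j\le i<k_{j+1}}|\nabla_1\bar v_i|$, and $\sum_je_j^2\le2|\nabla_Lv|^2/L$. By (13), $|\nabla_Lv|^2+|v-\bar v|^2\le CL\,B[v]$. Thus, everywhere on $\Omega$,
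$$\sum_j\delta_j^2\le CB[v],\qquad |\xi-v|^2\le CL\,B[v]. \tag{15}$$

Use as coordinates on $\Omega$ the $\ell_j$, which sum to $n$, and the $z_i$ with $i$ off the grid. The Jacobian is a constant times $\prod_j\ell_j^{k_{j+1}-k_j-1}$. Let $e^{-V}$ be the density of $\nu$ in these coordinates. A dot denotes differentiation of $(\ell_j)$ in the direction $(\delta_j)$, with $z$ fixed. Then $\dot u=\Pi\xi$ and $\ddot u=0$, so
$$\ddot V=H''[\xi]+t|\Pi\xi|^2+\sum_j(k_{j+1}-k_j-1)\delta_j^2/\ell_j^2 .$$

Suppose $u\in2G\cap\Omega$. Then $\ell_j\ge L/2$. For $m<L$, the quotient $\nabla_m\xi_i/\nabla_mx_i$ is a weighted average of at most two adjacent slopes $\delta_j/\ell_j$. Each slope occurs in $O(L^2)$ such quotients. Hence the terms of (12) with $m<L$, together with the Jacobian term, contribute at most $C\sum_j\delta_j^2$, however small the individual spacings are.

For $m\ge L$ we have $(m/\nabla_mx_i)^2\le1+3(L/m)^{1/2}$. These terms contribute at most $A[\xi]+3B[\xi]$. By (15) and $B\le C/L$, we have $B[\xi]\le CB[v]$. Altogether $\ddot V\le(A+t)[\Pi\xi]+CB[v]$. Completing the square and using (15) again,
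$$2\langle f,\xi\rangle-\ddot V\ge K_t[f]-(A+t)[\Pi\xi-v]-CB[v]\ge K_t[f]-C\Gamma_t[f]. \tag{16}$$

Let $\chi(u)=\max(0,1-\operatorname{dist}(u,G))$, which vanishes outside $2G$, and put $Z=\chi\dot V-\dot\chi$. On each line in the direction $(\delta_j)$, the support of $\chi$ is a compact subset of $\{\text{all }\ell_j>0\}$. On the support of $\chi$ the slopes are bounded, and hence so is $\dot V$. Integration by parts along these lines gives
$$E_\nu Z=0,\qquad E_\nu[Z\langle f,u\rangle]=E_\nu[\chi\langle f,\xi\rangle],\qquad E_\nu Z^2=E_\nu[\chi^2\ddot V+\dot\chi^2].$$
(If all $\delta_j$ vanish, these identities are trivial.) Since $\operatorname{Var}_\nu(\langle f,u\rangle-Z)\ge0$,
$$\Sigma[f]\ge E_\nu\big[2\chi\langle f,\xi\rangle-\chi^2\ddot V-\dot\chi^2\big].$$
Almost everywhere on $G$, the integrand is the left side of (16). Off $G$ it is $O(n^2|f|^2)$, because $|\dot\chi|\le|\xi|\le C|v|\le Cn|f|$. As $\nu(G^c)\le n^{-20}$, the lower bound follows. □

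PROOF OF (7). Apply Fact 2 to $u$ in $\mathcal V$, with a Brownian motion independent of the points and of $J$. Put $T=1/L$, and define the Gaussian vector
$$g^*=\int_0^TK_t\,dI_t .$$
Let $f_k\in\mathcal V$ represent the functional $v\mapsto\bar v_k$, so that $|f_k|^2\le1/L$. Then
$$\bar u_k-\langle f_k,g^*\rangle=\langle f_k,u-m_T\rangle+\int_0^T\langle(\Sigma_t-K_t)f_k,dI_t\rangle . \tag{17}$$
Since $H$ is convex, Fact 1 applies to $\nu_T$ with $M$ equal to $T$ times the identity. The first term on the right of (17) therefore satisfies the hypothesis of Fact 4 with $v=1$.

The process $\nu_t(G^c)$ is a nonnegative continuous martingale, starting at no more than $n^{-40}$. Let $\tau$ be the time at which it reaches $n^{-20}$. Then $P(\tau\le T)\le n^{-20}$. Before $\tau\wedge T$, (14) says that $\Gamma_t^{-1/2}(\Sigma_t-K_t)\Gamma_t^{-1/2}$ has bounded operator norm. Hence
$$|(\Sigma_t-K_t)f_k|^2\le C\|\Gamma_t\|_{\rm op}\,\Gamma_t[f_k].$$
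By (13), the symbol of $\Gamma_t$ is at most $CL(\vartheta+Lt)^{-1/2}$. It follows that
$$\|\Gamma_t\|_{\rm op}\le CL(Lt)^{-1/2},\qquad \Gamma_t[f_k]\le C\int_0^\pi L\vartheta^{-1/2}\min(1,(L\theta)^{-2})\,d\theta\le C .$$
Thus the integral in (17), stopped at $\tau$, has quadratic variation at most $C\int_0^{1/L}L(Lt)^{-1/2}dt\le C$. By Fact 4, (17) is $O_P(\lambda)$ uniformly in $k$. Also $|u_k-\bar u_k|\le2L$ on $G\cap\Omega$, because $x$ is increasing.

Next we replace $g^*$ by the explicit field. Its covariance has symbol
$$\phi^2=\int_0^T(a+t)^{-2}dt=\frac1{a(1+La)} .$$
Put $\phi_0=(\beta\pi|\theta|)^{-1/2}1\{|\theta|\le2\pi/\lambda\}$, and obtain $g$ from $g^*$ by the multiplier $\phi_0/\phi$. Then $g$ has the law of the sequence (6), and
$$\operatorname{Var}(\langle f_k,g^*\rangle-g_k)=\frac1n\sum_\theta|\kappa\phi-\phi_0|^2 .$$
By (13), each of the $O(n/L)$ terms with $|\theta|\le2\pi/\lambda$ is at most $CL^2|\theta|\le CL$. For the other terms $\phi^2\le CL$, while $n^{-1}\sum_\theta|\kappa|^2\le1/L$. So the variance is bounded, and we conclude that
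$$\max_k|u_k-g_k|=O_P(\lambda). \tag{18}$$

It remains to undo the relabeling. Let $h=\lfloor\bar q\rfloor$ and $W_k=g_{k-J-h}$. Modulo $n$, the integer $J+h=\lfloor X_J-u_0\rfloor$ is uniform and independent of $(u,g)$. Since $g$ is stationary, $W$ has the law of (6). Put $\operatorname{osc}(\ell)=\max_{|j-k|\le\ell}|W_j-W_k|$. By (8) and Fact 4, for $\ell=\ell_n\ge1$,
$$\operatorname{osc}(\ell)\le(1+o_P(1))\big\{(4\sigma^2\log(1+\ell/\lambda)+C)\log(n\ell)\big\}^{1/2}, \tag{19}$$
$$\max_k|W_k|\le(2^{1/2}\sigma+o_P(1))\Lambda,\qquad W_0=O_P(\lambda). \tag{20}$$

By (18), $q_k=W_{k+h}+\bar q+O_P(\lambda)$ uniformly in $k$. On the event (9) all spacings are at most $2L$, so $|q_0|\le2L$. Hence $\bar q=-W_h+O_P(\lambda)$. By (20), $|h|\le\Lambda^2$ with probability tending to one. But $\max_{|k|\le\Lambda^2}|W_k-W_0|=O_P(\log\Lambda)$ by (8) and Fact 4, so in fact $h=O_P(\lambda)$. Now (19) gives, uniformly in $k$,
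$$q_k=W_{k+h}-W_h+O_P(\lambda)=W_k-W_0+O_P(\lambda).\qquad\square$$

PROOF OF THEOREM 2. Let $\ell=na_n$. On the event (9), $\frac34m\le X_{i+m}-X_i\le\frac54m$ for $m\ge L$, and
$$D(x)=-q_{N(x)}+O(L). \tag{21}$$
Thus $|x-x'|\le\ell$ implies $|N(x)-N(x')|\le2\ell$, and $|j-k|\le\ell/2$ implies $|X_j-X_k|\le\ell$. By (7),
$$\max_{\substack{1\le j,k\le n\\ |j-k|\le\ell/2}}(W_j-W_k)-O_P(\lambda)\le n^{1/2}\omega_n(a_n)\le\operatorname{osc}(2\ell)+O_P(\lambda).$$
The upper bound in (5) follows from (19).

For the lower bound we use the customary comparison with a branching field. Fix an integer $r\ge2$, and put
$$M=\lfloor(\ell/(6L))^{1/r}\rfloor,\qquad w=LM^r,\qquad M_1=\lfloor(n/(4w))^{1/r}\rfloor,\qquad M_2=\lceil M/2\rceil .$$
Then $M\to\infty$ and $M_1\ge1$. Also $r\log M\sim\log(\ell/\lambda)$ and $r\log(M_1M_2^2)\sim\log(n\ell)$.

Let $e$ range over words of length $r$ in $M_1$ letters, numbered by $\iota(e)=0,\dots,M_1^r-1$. Let $p,p'$ range over words of length $r$ in the $M_2$ even digits of $\{0,\dots,M-1\}$. Define
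$$k(e,p)=1+4w\,\iota(e)+L\sum_{j=1}^rp_jM^{r-j},\qquad Z_{e,p,p'}=W_{k(e,p')+2w}-W_{k(e,p)} .$$
These are increments over subintervals of $[1,n]$, of length between $w$ and $3w\le\ell/2$.

By (8), their variances are $2r\sigma^2\log M+O(1)$, and two of them with different $e$ have covariance $O(1)$. Consider two with the same $e$, whose words $p$ share exactly $i$ initial digits and whose words $p'$ share exactly $i'$. If $i<r$, their left endpoints are at least $LM^{r-i-1}$ apart. The same holds for $i'$ and the right endpoints. So (8) bounds the mean square of their difference from below by
$$2\sigma^2\{(r-1-i)_++(r-1-i')_+\}\log M-O(1).$$

Let $e|j$ denote the first $j$ letters of $e$. Using new independent standard normal variables, put
$$Y_{e,p,p'}=\sum_{j=1}^{r-1}\big(\eta(e|j,p|j)+\eta'(e|j,p'|j)\big).$$
Every mean square increment of $Y$ is either zero or lies in $[2,4(r-1)]$. For equal $e$ it is $2\{(r-1-i)_++(r-1-i')_+\}$. Fact 3 therefore gives $E\max Z\ge(\sigma^2\log M-C)^{1/2}E\max Y$.

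Choosing the letters greedily, one level at a time, shows that $E\max Y\ge(r-1)E\Xi$. Here $\Xi$ is the largest of $M_1$ independent sums, each consisting of two independent maxima of $M_2$ standard normals.

Fix $\varepsilon\in(0,1)$. Let $x^2=(1-\varepsilon)\log(M_1M_2^2)$, $x>0$, and let $\rho$ be $M_2$ times the standard normal tail at $x$. Then $M_1\rho^2\to\infty$, and
$$P(\Xi<2x)\le\{1-(1-e^{-\rho})^2\}^{M_1}\to0 .$$
To see the last limit, consider separately subsequences on which $\rho$ is bounded or tends to infinity. The negative part of $\Xi$ has bounded mean, so $E\Xi\ge(2-o(1))x$. Since $\varepsilon$ is arbitrary,
$$E\max Z\ge(1-1/r-o(1))\,2\sigma\{\log(\ell/\lambda)\log(n\ell)\}^{1/2}.$$
By Fact 3, $\operatorname{Var}\max Z=O(\log(\ell/\lambda))$. Letting $r\to\infty$ completes the proof. □

PROOF OF THEOREM 1. For $0<x\le n$, (21) gives, on the event (9),
$$n^{1/2}R_n(x/n)=q_{\lceil x\rceil}-q_{N(x)}+O(L). \tag{22}$$
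By (7), (20) and (21), $|\lceil x\rceil-N(x)|\le C\Lambda$ for all $x$, with probability tending to one. Hence (7) and (19) yield
$$n^{1/2}\|R_n\|\le\operatorname{osc}(C\Lambda)+O_P(\lambda)\le(2^{1/2}\sigma+o_P(1))(\Lambda\log\Lambda)^{1/2}.$$

For the lower bound, write $W=W^c+W^f$, where the coarse part $W^c$ consists of the terms $j\le n/\Lambda$ in (6). The two parts are independent. By (8),
$$\operatorname{Cov}(W^f_k,W^f_{k+h})=\sigma^2\log\frac{\Lambda+d(h)}{\lambda+d(h)}+O(1). \tag{23}$$
Put $h_j=\lceil W_j^c\rceil$. By (7), (20), (23) and Fact 4, with probability tending to one,
$$\max_j|h_j|\le C\Lambda,\qquad \max_j|\lceil q_j\rceil-h_j|\le\lambda\log\Lambda .$$

Take $x=X_j$ in (22), so that $N(x)=j$ and $\lceil x\rceil=j+\lceil q_j\rceil$, and apply (7). Replacing $\lceil q_j\rceil$ by $h_j$ costs at most
$$\operatorname{osc}(\lambda\log\Lambda)=O_P((\Lambda\log\log\Lambda)^{1/2}).$$
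Increments of $W^c$ over distances at most $C\Lambda$ have bounded variance, so they are uniformly $O_P(\lambda)$. Therefore
$$n^{1/2}\|R_n\|\ge\max_{1\le j\le n}(W^f_{j+h_j}-W^f_j)-o_P((\Lambda\log\Lambda)^{1/2}). \tag{24}$$

We now find many widely separated $j$ at which $h_j$ is large. Fix $\varepsilon\in(0,\frac14)$, let $m=\lfloor n^\varepsilon\rfloor$, and consider the sets
$$\{2lm^2+im:1\le i\le m\},\qquad 0\le l<\lfloor n/(2m^2)\rfloor .$$
Within each set, increments of $W^c$ have variance at least $\varepsilon\sigma^2\Lambda$. By Fact 3, the maximum of $W^c$ over the set has mean at least $(1-o(1))\varepsilon\sigma\Lambda$ and variance $O(\Lambda)$. By the inequalities of Chebyshev and Markov, with probability tending to one at least half of the sets contain a $j$ with $\varepsilon\sigma\Lambda/2\le h_j\le C\Lambda$.

Condition on such a realization of $W^c$, and select one $j$ from each of these sets. This gives at least $n^{1-2\varepsilon}/5$ centered Gaussian variables $W^f_{j+h_j}-W^f_j$. By (23), their variances are $\sigma^2\log\Lambda+O(1)$ and their covariances are $O(1)$, with constants depending only on $\beta$ and $\varepsilon$. By Fact 3 their maximum is at least
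$$(1-o_P(1))\{2\sigma^2(1-2\varepsilon)\Lambda\log\Lambda\}^{1/2},$$
uniformly in the conditioning. Together with (24), this proves (3).

Finally, (7), (20) and (21) give $n^{1/2}\|\alpha_n\|\le(2^{1/2}\sigma+o_P(1))\Lambda$. The matching lower bound follows from $2\|\alpha_n\|\ge\omega_n(1)$ and Theorem 2. So (3) implies (4). □

PROOF OF THE LAST ASSERTION OF THEOREM 3. Let $\Delta_k=X_{k+1}-X_k$. We first show that, for some $c>0$,
$$P(\max_k\Delta_k\ge c\lambda)\to1. \tag{25}$$
Divide $\mathbb R/n\mathbb Z$ into equal arcs of length $\ell\in[\delta\lambda,2\delta\lambda]$, with $\delta>0$ to be chosen. Call the arc with midpoint $x$ *regular* if $|s(\zeta)|\le1$, where $\zeta=x+\mathrm i\ell$. By (11), a given arc is regular with probability $1-O(\ell^{-2})$.

By the real part of (10), a regular arc contains $k\le C\ell$ points. The potential of the other points,
$$\Psi(t)=-\beta\sum_{X_j\text{ outside the arc}}\log|\sin(\pi(t-X_j)/n)|,$$
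is convex on the arc, and $|\Psi'(x)|\le C$. Indeed, the inside points contribute $O(k/\ell)$ to (10). For an outside point or any of its periodic copies,
$$\Big|\frac1{X_j-x}-\frac1{X_j-\zeta}\Big|\le\frac{3\ell}{|X_j-\zeta|^2},$$
and these bounds sum to at most $3\pi\operatorname{Re}(1+s(\zeta))\le6\pi$.

Move every point of the arc halfway towards $x$. This map is injective and has Jacobian $2^{-k}$. Chords between inside points shrink by at most a factor 2. By convexity, $\Psi$ increases by at most $C\ell$ at each moved point. So the map shrinks the probability of an event on which the arc is regular by at most a factor $e^{C\ell^2}$, with $C$ independent of $\delta$. Choose $\delta$ so that this factor is at most $n^{1/2}$.

Let $\mathcal A$ be the event that all spacings are less than $\ell/4$. In the image of $\mathcal A$, the chosen arc is the only one whose first quarter is empty. The images for different arcs are therefore disjoint. Summing over the $n/\ell$ arcs gives $P(\mathcal A)\le C\ell^{-2}+\ell n^{-1/2}$, which proves (25).

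Next, $E\Delta_k\le C$ for all $k$. Indeed, given the spacings, $X_1$ ranges over an interval of length $\Delta_0$. Thus $E\Delta_k=E[\nabla_1x_0\,\nabla_1x_k]$. Each $\nabla_1x_k$ is nonnegative with mean one and has a log-concave density, so its second moment is bounded.

Suppose that Gaussian vectors $(Z_k)$ satisfy $\max_k|X_k-Z_k|=o_P(\lambda)$. Put $Y_k=Z_{k+1}-Z_k$ for $1\le k<n$. Then $\min_kY_k\ge-o_P(\lambda)$. The mean of $Y_k$ is also its median, so $E\Delta_k\le C$ gives $\max_kEY_k\le o(\lambda)$. Since $(2EY_k-Y_k)_k$ has the same law as $(Y_k)_k$, it follows that $\max_kY_k\le o_P(\lambda)$. Together with $\Delta_0=O_P(1)$, this gives $\max_k\Delta_k=o_P(\lambda)$, contradicting (25). □

## References

**Arguin, L.-P., Belius, D. and Bourgade, P.** (2017). Maximum of the characteristic polynomial of random unitary matrices. *Comm. Math. Phys.* **349** 703–751.

**Bahadur, R.R.** (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

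**Ben Arous, G. and Bourgade, P.** (2013). Extreme gaps between eigenvalues of random matrices. *Ann. Probab.* **41** 2648–2681.

**Boucheron, S., Lugosi, G. and Massart, P.** (2013). *Concentration Inequalities.* Oxford Univ. Press.

**Bourgade, P., Erdős, L. and Yau, H.-T.** (2014). Universality of general β-ensembles. *Duke Math. J.* **163** 1127–1190.

**Bourgade, P., Mody, K. and Pain, M.** (2022). Optimal local law and central limit theorem for β-ensembles. *Comm. Math. Phys.* **390** 1017–1079.

**Brascamp, H.J. and Lieb, E.H.** (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22** 366–389.

**Chewi, S. and Pooladian, A.-A.** (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.* **361** 1471–1482.

**Chhaibi, R., Madaule, T. and Najnudel, J.** (2018). On the maximum of the CβE field. *Duke Math. J.* **167** 2243–2345.

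**Chhaibi, R. and Najnudel, J.** (2019). On the circle, $GMC^\gamma=\varprojlim C\beta E_n$ for $\gamma=\sqrt{2/\beta}$ ($\gamma\le1$). arXiv:1904.00578.

**Csörgő, M. and Kulik, R.** (2008). Reduction principles for quantile and Bahadur–Kiefer processes of long-range dependent linear sequences. *Probab. Theory Related Fields* **142** 339–366.

**Csörgő, M. and Révész, P.** (1978). Strong approximations of the quantile process. *Ann. Statist.* **6** 882–894.

**Deheuvels, P. and Mason, D.M.** (1990). Bahadur–Kiefer-type processes. *Ann. Probab.* **18** 669–697.

**Einmahl, J.H.J.** (1994). A short and elementary proof of the main Bahadur–Kiefer theorem. Memorandum COSOR 94-26, Eindhoven Univ. of Technology.

**Eldan, R.** (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** 532–569.

**Eldan, R., Mikulincer, D. and Zhai, A.** (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* **48** 2494–2524.

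**Fogler, M.M. and Shklovskii, B.I.** (1995). Probability of an eigenvalue number fluctuation in an interval of a random matrix spectrum. *Phys. Rev. Lett.* **74** 3312–3315.

**Fujisaki, M., Kallianpur, G. and Kunita, H.** (1972). Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.* **9** 19–40.

**Johansson, K. and Lambert, G.** (2021). Multivariate normal approximation for traces of random unitary matrices. *Ann. Probab.* **49** 2961–3010.

**Kiefer, J.C.** (1970). Deviations between the sample quantile process and the sample df. In *Nonparametric Techniques in Statistical Inference* (M. Puri, ed.) 299–319. Cambridge Univ. Press.

**Komlós, J., Major, P. and Tusnády, G.** (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

**Kulik, R.** (2007). Bahadur–Kiefer theory for sample quantiles of weakly dependent linear processes. *Bernoulli* **13** 1071–1090.

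**Lambert, G.** (2021). Mesoscopic central limit theorem for the circular β-ensembles and applications. *Electron. J. Probab.* **26**.

**Lambert, G. and Paquette, E.** (2023). Strong approximation of Gaussian β ensemble characteristic polynomials: the hyperbolic regime. *Ann. Appl. Probab.* **33** 549–612.

**Shorack, G.R.** (1982). Kiefer's theorem via the Hungarian construction. *Z. Wahrsch. Verw. Gebiete* **61** 369–373.

**Stute, W.** (1982). The oscillation behavior of empirical processes. *Ann. Probab.* **10** 86–107.
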